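# Counting the bootstrap samples that beat a normal sample: when is dimension one the most favourable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a normal sample of size $n$ with known covariance, $B$ parametric bootstrap samples of size $m$ are drawn. We count those whose mean is strictly closer to the true mean than the original sample mean, under any norm or bowl-shaped loss. It is proved that: (i) the count is stochastically largest in dimension one for every $B$ if and only if $m\le n$, and (ii) it is stochastically largest in dimension one for every $m$ if and only if $B=1$. The sharp upper bound on the chance of a better bootstrap sample is $\pi^{-1}\arctan(2\sqrt{m/n})$. For norms, the upper bounds hold in the limit for asymptotically Gaussian estimates with a consistent bootstrap. A main tool is a sharp inequality for translates of symmetric convex sets of given Gaussian measure.

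*MSC:* primary 62F40; 60E15; secondary 62G09; 52A40

*Keywords:* Anderson's inequality; Bootstrap geometry; Bootstrap sample; Model dimension; Pitman closeness; S-inequality

## 1. Introduction

The bootstrap of Efron (1979) draws new samples from a distribution fitted to the data. Yatracos (2002) judged these samples by their distance from the true model, and called one *better* if the estimate it yields is closer to the truth than the original estimate. For Euclidean distance he showed that this has probability at most $1/2$ under conditional symmetry. With independent coordinates and moment conditions, he showed that the probability tends to zero as the dimension $d$ grows. In his simulations of bootstrap estimates $d=1$ came out best, and he suggested increasing the bootstrap sample size $m$ with $d$.

A limit in $d$ does not compare one fixed dimension with another, and it concerns one distance only. Is dimension one really the most favourable case, whatever the distance, the dependence between coordinates and the number $B$ of bootstrap samples? Does the answer survive an increase in $m$?

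We answer these questions for the normal location model and all bowl-shaped losses. When $m\le n$, the number of better samples among $B$ is stochastically largest on the line (Proposition 3). When $m>n$ this is false: for large $B$, a better sample is more likely to be found in the plane. Nevertheless, for every $m$ the *expected* number is largest on the line (Proposition 4). For $m=n$, the bound $1/2$ is thus replaced by the sharp constant
$$\pi^{-1}\arctan 2=0.3524\ldots .$$
For norms, the upper bounds pass to Gaussian limits in normed spaces. This covers the nonparametric bootstrap with the Kolmogorov distance (Proposition 5).

The proofs rest on two geometric inequalities. One says that, among symmetric convex sets of given Gaussian measure, a strip keeps the most measure when translated by a boundary point. The other concerns bowl-shaped functions in the plane. We have not found either in the literature.

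## 2. The setting, the earlier work and the approach

### 2.1. The setting

The original sample consists of $n$ independent $N(\theta,\Sigma)$ vectors in $R^d$, with $\Sigma$ known and nonsingular, and $\hat\theta_n$ is its mean. Given the data, $B$ independent samples of size $m$ are drawn from $N(\hat\theta_n,\Sigma)$. Their means are $\hat\theta_1^*,\dots,\hat\theta_B^*$.

A Borel function $L:R^d\to R$ is *bowl-shaped* if it is even and all the sets $\{L<c\}$ are convex. Examples are norms, and the Hellinger distance between $N(\theta+x,\Sigma)$ and $N(\theta,\Sigma)$ as a function of $x$. The $b$th bootstrap sample is *better* if
$$L(\hat\theta_b^*-\theta)<L(\hat\theta_n-\theta).$$

Put $s=\sqrt{m/n}$. A linear change of variables preserves the class of losses. We may therefore take the two errors to be $G+G_b/s$ and $G$, where $G,G_1,\dots,G_B$ are independent standard normal vectors. In this form $s$ can be any positive number. The proportion of better samples, given the data, is
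$$Q=P[L(G+G_1/s)<L(G)\mid G].$$
Given $G$, the number $S_B$ of better samples is binomial with parameters $B$ and $Q$.

Write $Q^\circ$ and $S_B^\circ$ for these variables when $d=1$ and $L(x)=|x|$. We say that *the line is most favourable* for $(s,B)$ if
$$P(S_B\ge k)\le P(S_B^\circ\ge k),\qquad k=1,\dots,B, \tag{1}$$
for every $d$ and every bowl-shaped $L$.

Throughout, $\gamma$ is standard Gaussian measure in the relevant dimension and $|\cdot|$ is the Euclidean norm. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$. With $K_x=\{y:L(y)<L(x)\}$,
$$Q=\gamma(sK_G-sG). \tag{2}$$

### 2.2. The earlier work and the approach

The set in (2) is convex and misses the origin, so $Q\le1/2$. This is the half-space argument of Yatracos (2002, Section 4.1 and Proposition 2(i)). For $m=n$, the inequality $\gamma(K+x)\le\gamma(K)$ of Anderson (1955) improves it to $Q\le\min(U,1/2)$ with $U$ uniform on $(0,1)$. This gives $EQ\le3/8$, but not (1).

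Kuelbs and Li (1998) bound the measure of a translate using the Euclidean length of the shift. Pinelis (2022) gives exact bounds for $\gamma(K+x)/\gamma(K)$ in terms of $|x|$ and the width of $K$ in the direction of $x$. His upper bound reduces to Anderson's when that width is infinite, as it is for a strip shifted obliquely. Fogarty (2026) extends Anderson's comparison, above the median, to non-symmetric convex sets. That result compares two marginal laws, whereas $EQ$ is a closeness probability in the sense of Pitman (1937) and depends on the joint law.

Two observations guide the proofs.

(a) In the absence of ties, $\gamma(K_G)$ is uniform whatever $L$ is. So what is needed is the best bound on (2) in terms of $\gamma(K_G)$ alone. The S-inequality of Latała and Oleszkiewicz (1999) gives such a bound for dilations, and we prove one for translations.

(b) For $s>1$ the strip is no longer extremal in (a). We then average over rotations of a pair of independent normal vectors, as in the Maurey–Pisier argument (Pisier, 1986) and in Kindler and O'Donnell (2012). This leaves a problem about two subsets of a circle.

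## 3. Examples

Example 1 is the benchmark. Examples 2 and 3 show two ways in which a second dimension can help when $m>n$.

**Example 1.** On the line, the set in (2) is the interval between $0$ and $-2sG$. Hence
$$Q^\circ=\Phi(2s|Z|)-\tfrac12,\qquad EQ^\circ=\frac{\arctan 2s}{\pi}. \tag{3}$$
Indeed, $EQ^\circ$ is the Gaussian measure of $\{0<y_2<2s|y_1|\}$, which consists of two sectors of angle $\arctan 2s$.

**Example 2.** Let $L(x)=|x|$ on $R^d$. This orders the samples as the Hellinger distance does. The first sample is better when $2\langle G,G_1\rangle+|G_1|^2/s<0$. Conditioning on $G_1$ gives
$$EQ=E\Phi\Big(-\frac{|G_1|}{2s}\Big)=P\Big(T_d>\frac{\sqrt d}{2s}\Big), \tag{4}$$
where $T_d$ has Student's distribution with $d$ degrees of freedom.

Also $Q=q(|G|)$, where $q(r)$ is the measure of a ball of radius $sr$ with the origin on its boundary. Such balls can be taken nested, so $q$ is continuous and strictly increasing. As $r\to0$, $q(r)\sim s^dP(|G|\le r)$. Thus $P(Q\le u)\sim s^{-d}u$ as $u\to0$, and
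$$P(S_B=0)=\int_0^1B(1-u)^{B-1}P(Q\le u)\,du\sim\frac{s^{-d}}{B},\qquad B\to\infty. \tag{5}$$
For $s>1$ and large $B$, this probability is smaller for $d=2$ than for $d=1$.

**Example 3.** Now fix $B\ge2$ and let $s\to\infty$. With $\Delta=\frac12-Q\in[0,\frac12]$,
$$P(S_B=0)=E(\tfrac12+\Delta)^B=2^{-B}+B2^{1-B}E\Delta+Eh(\Delta), \tag{6}$$
where $c_B\Delta^2\le h(\Delta)\le C_B\Delta^2$ for positive constants $c_B,C_B$. On the line, (3) gives
$$sE\Delta\to\frac1{2\pi},\qquad sE\Delta^2\to\phi(0)\int_0^\infty\Phi(-v)^2dv>0. \tag{7}$$

In the plane take the norm $L(x)=\langle x,Dx\rangle^{1/2}$, with $D=\mathrm{diag}(1,\eta)$ and $0<\eta<1$. As in (4),
$$EQ=E\Phi\Big(-\frac{R_\eta}{2s}\Big),\qquad R_\eta=\frac{\langle G_1,DG_1\rangle}{|DG_1|}\le|G_1|.$$
So $sE\Delta\le\phi(0)ER_\eta/2$ for all $s$. By dominated convergence, this bound tends to $\phi(0)E|Z|/2=1/(2\pi)$ as $\eta\to0$.

The radii of curvature of the ellipse $K_x$ are at least $\sqrt\eta\,L(x)\ge\eta|x|$. Hence the set in (2) contains an open disc of radius $R=s\eta|G|$ with the origin on its boundary. In suitable polar coordinates $(r,\omega)$ for $G_1$, this disc is $\{r<2R\cos\omega\}$. Therefore
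$$\Delta\le P\Big(0<\cos\omega\le\frac r{2R}\,\Big|\,G\Big)\le\frac{Er}{4R}\le\frac1{s\eta|G|}.$$
Since $E|G|^{-3/2}<\infty$ in the plane, $E\Delta^2\le E\Delta^{3/2}=O(s^{-3/2})$ for fixed $\eta$.

Compare these estimates with (7) in (6). For a small fixed $\eta$ and all large $s$, they give $P(S_B=0)<P(S_B^\circ=0)$.

## 4. Two geometries

### 4.1. A geometry for the set of better samples

Two published results are used.

**Theorem 1** (Latała and Oleszkiewicz, 1999). *If $K\subset R^d$ is closed, symmetric and convex, and $\gamma(K)=2\Phi(a)-1$, then $\gamma(tK)\le2\Phi(ta)-1$ for $0<t\le1$.*

**Theorem 2** (Prékopa–Leindler; see Prékopa, 1973). *Let $f_1,f_2,h\ge0$ be measurable on $R^k$, with $h(\frac{v+w}2)^2\ge f_1(v)f_2(w)$ for all $v,w$. Then $(\int h)^2\ge\int f_1\int f_2$. This holds for Lebesgue measure and hence, by log-concavity of the normal density, for $\gamma$.*

Define $\psi:[0,\frac12]\to[0,1]$ by
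$$\psi\big(\Phi(2a)-\tfrac12\big)=2\Phi(a)-1,\qquad 0\le a\le\infty .$$
Thus $\psi$ sends the measure of $[0,2a]$ to that of $[-a,a]$. Its derivative at the point indexed by $a$ is $\phi(a)/\phi(2a)=e^{3a^2/2}$. So $\psi$ is increasing and strictly convex, with $\psi(0)=0$.

**Lemma 1.** *For nonempty compact intervals $I,J\subset[0,\infty)$,*
$$\gamma\Big(\frac{J-I}2\Big)^2\ge\psi(\gamma(I))\,\psi(\gamma(J)).$$

**Proof.** We may assume that both intervals have positive length. Move both to the left by the same amount, until one reaches zero. This leaves $J-I$ unchanged and does not decrease $\gamma(I)$ or $\gamma(J)$. Interchanging $I$ and $J$ if necessary, we may suppose that, for some $c\ge0$,
$$I=[0,2p],\qquad J=J_c=[2c,2c+2r],\qquad \frac{J-I}2=D_c=[c-p,c+r].$$
For $c=0$,
$$\gamma(D_0)=\Phi(p)+\Phi(r)-1=\tfrac12\{\psi(\gamma(I))+\psi(\gamma(J_0))\},$$
and the claim follows from the arithmetic–geometric mean inequality.

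For an interval $H$ put $M(H)=E(Z\mid Z\in H)$. This is nondecreasing in each endpoint of $H$. Each endpoint of $J_c$ is at least the corresponding endpoint of $D_c$, so
$$\frac d{dc}\log\frac{\gamma(D_c)^2}{\gamma(J_c)}=2M(J_c)-2M(D_c)\ge0.$$
Consequently
$$\gamma(D_c)^2\ge\psi(\gamma(I))\,\psi(\gamma(J_0))\,\frac{\gamma(J_c)}{\gamma(J_0)}\ge\psi(\gamma(I))\,\psi(\gamma(J_c)).$$
The last step holds because $\gamma(J_c)\le\gamma(J_0)$ and $\psi(u)/u$ is increasing. $\square$

**Proposition 1.** *Let $K\subset R^d$ be symmetric and convex, with $\gamma(K)=2\Phi(a)-1$ and $0<a<\infty$. Suppose that $x$ is not an interior point of $K$. Then, for $0<t\le1$ and $\rho\ge t$,*
$$\gamma(tK+\rho x)\le\Phi((\rho+t)a)-\Phi((\rho-t)a). \tag{8}$$
*Equality holds when $K$ is a strip $\{y:|\langle y,e\rangle|\le a\}$, $|e|=1$, and $x$ is on its boundary. The inequality is strict when the closure of $K$ is not a strip.*

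**Proof.** We may take $K$ closed. By separation, symmetry and a rotation, we may assume that $K\subset\{|y_1|\le x_1\}$. Comparing measures gives $x_1\ge a$. Put
$$c=(\rho-t)a,\qquad A=tK+\rho x-ce_1,\qquad W=\{0\le y_1\le2ta\}.$$
On $A$ the first coordinate is bounded, and it is at least $(\rho-t)(x_1-a)\ge0$. Moreover $(A-A)/2=tK$.

We first show that $\gamma(A)\le\gamma(W)$. For $w\in R^{d-1}$ let $A_w=\{y_1:(y_1,w)\in A\}$, and define $(tK)_w$ likewise. Put
$$f(w)=\psi(\gamma(A_w)),\qquad h(w)=\gamma((tK)_w).$$
Since $(tK)_{(v+w)/2}\supset(A_v-A_{-w})/2$, Lemma 1 gives
$$h\Big(\frac{v+w}2\Big)^2\ge f(v)f(-w).$$
If either section is empty, this is trivial. Jensen's inequality, Theorem 2 and Theorem 1, in that order, now yield
$$\psi(\gamma(A))\le\int f\,d\gamma\le\int h\,d\gamma=\gamma(tK)\le2\Phi(ta)-1=\psi(\gamma(W)). \tag{9}$$
For $d=1$ there is no integration, and Lemma 1 is used directly. Hence $\gamma(A)\le\gamma(W)$.

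Next let $g(y)=\exp(-cy_1-c^2/2)$, and let $g_0$ be its value at $y_1=2ta$. Then $g\ge g_0$ on $W$ and $g\le g_0$ on $A\setminus W$. Therefore
$$\gamma(A+ce_1)-\gamma(W+ce_1)=\int_{A\setminus W}g\,d\gamma-\int_{W\setminus A}g\,d\gamma\le g_0\{\gamma(A)-\gamma(W)\}\le0 .$$
This is (8).

For a strip and a boundary point, $A=W$ and equality holds. Conversely, equality in (8) forces $\gamma(A)=\gamma(W)$, and so equality throughout (9). By strict convexity of $\psi$, $\gamma(A_w)$ is then almost everywhere a positive constant. The convex set $\{w:A_w\ne\emptyset\}$ has full measure, so it is all of $R^{d-1}$. The lower and upper endpoints of $A_w$ are bounded functions on $R^{d-1}$, convex and concave respectively. Hence they are constant, and $K$ is a strip. $\square$

**Remark 1.** Inequality (8) fails for every other pair of positive numbers $t,\rho$, already in the plane. If $t>1$, let $K$ be a disc shrinking to the origin and $x$ a boundary point. The two sides of (8) are asymptotic to $t^2\gamma(K)$ and $t\gamma(K)$. If $\rho<t$, take $K=[-1,1]\times[-b,b]$ and $x=(0,b)$, and let $b\to\infty$. Then $a\to1$, and the left side tends to $2\Phi(t)-1>\Phi(\rho+t)-\Phi(\rho-t)$.

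### 4.2. A geometry for the original sample and one bootstrap sample

Write $u_\omega=(\cos\omega,\sin\omega)$, and let $\mu$ be length on the circle $R/\pi\mathbb Z$. In the next result, $u_\omega$ will represent the error of a bootstrap sample. Its projection $(\cos\alpha)u_{\omega\pm\alpha}$ will represent the error of the original sample.

**Proposition 2.** *Let $\ell$ be bowl-shaped on $R^2$, let $0<\alpha<\pi/2$, and put $c=\cos\alpha$. Then the sets*
$$A_\pm=\{\omega\in R/\pi\mathbb Z:\ \ell(u_\omega)<\ell(cu_{\omega\pm\alpha})\}$$
*satisfy $\mu(A_+)+\mu(A_-)\le2\arctan(2\cot\alpha)$.*

**Proof.** Put $g(\omega)=\ell(u_\omega)$ and $\delta=\pi-2\alpha$. Define $\varepsilon\in(0,2\alpha)$ by
$$\tan\frac\varepsilon2=\frac{c\sin\alpha}{1+c^2}.$$
The addition formula for the tangent gives $\varepsilon+\delta=2\arctan(2\cot\alpha)$.

Let $\varepsilon\le\beta\le2\alpha$. In the orthonormal basis $u_{\omega+\beta/2},\,u_{\omega+\beta/2+\pi/2}$, the points $\pm u_\omega,\pm u_{\omega+\beta}$ are the four vertices $(\pm\cos\frac\beta2,\pm\sin\frac\beta2)$ of a rectangle. The point $cu_{\omega+\alpha}$ has the nonnegative coordinates
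$$c\cos(\alpha-\tfrac\beta2),\qquad c\sin(\alpha-\tfrac\beta2).$$
The first is at most $\cos\alpha\le\cos\frac\beta2$. The second is at most $\sin\frac\beta2$, because $c\sin\alpha\le(1+c^2)\tan\frac\beta2$. So the point lies in the rectangle, and
$$\ell(cu_{\omega+\alpha})\le\max\{g(\omega),g(\omega+\beta)\}.$$
This inequality and its mirror image show that
$$\omega\in A_\pm\quad\Longrightarrow\quad g(\omega)<g(\omega\pm\beta)\ \text{ for all }\beta\in[\varepsilon,2\alpha]. \tag{10}$$

Fix any $\omega_0$ and put $A'_\pm=A_\pm\cap\{g\ge g(\omega_0)\}$. Measure angles from $\omega_0$. By (10), $A'_+$ misses the arc $[-2\alpha,-\varepsilon]$ and $A'_-$ misses the arc $[\varepsilon,2\alpha]$. Thus, apart from the point $0$,
$$A'_+\subset(-\varepsilon,0)\cup(0,\delta),\qquad A'_-\subset(0,\varepsilon)\cup(2\alpha,\pi).$$

Map the first union onto the second by adding $\varepsilon$ on $(-\varepsilon,0)$ and $2\alpha$ on $(0,\delta)$. This bijection preserves length. It sends no point of $A_+$ into $A_-$, since (10) would then give both $g(\omega)<g(\omega+\beta)$ and $g(\omega+\beta)<g(\omega)$. Hence
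$$\mu(A'_+)+\mu(A'_-)\le\varepsilon+\delta.$$
If $g$ attains its infimum, choose $\omega_0$ to be a minimiser. Otherwise let $g(\omega_0)$ decrease to the infimum along a sequence, so that $A'_\pm$ increase to $A_\pm$. $\square$

## 5. Comparing an arbitrary dimension with the line

**Proposition 3.** *In the setting of Section 2.1 there is a standard normal variable $Z$, possibly on an enlarged probability space, with the following properties.*

(a) *If $s\le1$, then*
$$Q\le\Phi(2s|Z|)-\tfrac12\quad\text{a.s.},$$
*and (1) holds for every $B$. If also $L$ is a norm and $d\ge2$, all the inequalities in (1) are strict.*

(b) *If $L$ is a norm, $s>0$ and $0<\lambda\le\min(1,1/s)$, then*
$$P[L(G+G_1/s)<\lambda L(G)\mid G]\le\Phi((1+\lambda)s|Z|)-\Phi((1-\lambda)s|Z|)\quad\text{a.s.},$$
*with equality when $d=1$.*

**Proof.** Let $F$ be the distribution function of $L(G)$, and let $V$ be an independent uniform variable on $(0,1)$. Then
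$$U=(1-V)F(L(G)-)+VF(L(G))$$
is uniform. Define $Z$ by $2\Phi(|Z|)-1=U$ and an independent fair sign. Define $a(G)$ by $\gamma(K_G)=2\Phi(a(G))-1$. Since $\gamma(K_G)=F(L(G)-)\le U$, we have $a(G)\le|Z|$.

(a) If $a(G)=0$, then $Q=0$. Otherwise apply Proposition 1 to (2), with $x=-G\notin K_G$ and $t=\rho=s$. In both cases
$$Q\le\Phi(2sa(G))-\tfrac12\le\Phi(2s|Z|)-\tfrac12 .$$
Binomial upper tails increase strictly with the success probability, so (1) follows from (3). For a norm with $d\ge2$, the set $K_G$ is bounded and $a(G)>0$ a.s. The first inequality above is then a.s. strict, and so is (1).

(b) For a norm, $F$ is continuous and $a(G)=|Z|$. The conditional probability is $\gamma(s\lambda K_G-sG)$. Apply Proposition 1 with $t=s\lambda$ and $\rho=s$. $\square$

Part (b) says that, when $m\le n$, the line is also most favourable for reducing the error by any prescribed factor. When $m>n$, the same holds for factors $\lambda\le\sqrt{n/m}$.

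**Proposition 4.** *In the setting of Section 2.1, for every $s>0$, every $d$ and every bowl-shaped $L$,*
$$EQ\le\frac{\arctan2s}{\pi}=P\Big(T_1>\frac1{2s}\Big). \tag{11}$$
*If all level sets $\{L=c\}$ are Lebesgue null, then also*
$$EQ\ge P\Big(T_d>\frac{\sqrt d}{2s}\Big). \tag{12}$$
*For each $d$ and $s$, these bounds are the supremum and the minimum of $EQ$ over all norms on $R^d$.*

**Proof.** Choose $\alpha\in(0,\pi/2)$ with $\cot\alpha=s$, and put $c=\cos\alpha$. Define a random linear map from $R^2$ to $R^d$ by
$$\Gamma v=(v_1G+v_2G_1)/c.$$
For every $\omega$ and either sign, $\Gamma(cu_{\omega\pm\alpha})$ and $\Gamma u_\omega$ are centred and jointly normal. Their covariances are $I$ and $c^{-2}I=(1+s^{-2})I$, and their cross-covariance is $I$. They therefore have the joint law of $G$ and $G+G_1/s$.

The function $\ell=L\circ\Gamma$ is bowl-shaped. By Fubini's theorem and Proposition 2,
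$$2\pi\,EQ=E\{\mu(A_+)+\mu(A_-)\}\le2\arctan2s .$$
This proves (11). The bound is approached by the norms $\max(|x_1|,\eta|x|)$ as $\eta\to0$, by dominated convergence and (3).

For (12), write the density of $(G,G+G_1/s)$ as $p(x,y)=\phi_d(x)k(y-x)$, where $\phi_d$ is the standard normal density and $k$ is even. The set $\{(x,y):L(x)=L(y)\}$ is null, so
$$EQ\ge\iint_{L(y)<L(x)}\min\{p(x,y),p(y,x)\}\,dx\,dy=\frac12\iint\min\{p(x,y),p(y,x)\}\,dx\,dy .$$
The right side does not depend on $L$. Equality holds for the Euclidean norm, since $|y|<|x|$ implies $p(x,y)<p(y,x)$. Now use (4). $\square$

**Remark 2.** The last double integral is the acceptance rate of a random walk Metropolis chain with a normal target. Its evaluation by symmetry is familiar in that context; see Sherlock and Roberts (2009). Here it shows that the Hellinger distance used by Yatracos gives the smallest chance of a better sample among all losses without ties.

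**Corollary 1.** *In the setting of Section 2.1:*

(i) *For given $m$ and $n$, the line is most favourable for all $B$ if and only if $m\le n$.*

(ii) *For given $B$ and $n$, the line is most favourable for all $m$ if and only if $B=1$.*

**Proof.** Part (i) follows from Proposition 3(a) and (5). For $B=1$, inequality (1) is (11). For $B\ge2$, Example 3 violates (1) with $k=1$ and $m$ large. This proves (ii). $\square$

For norms, the upper bounds need normality only in the limit.

**Proposition 5.** *Let $\hat\theta_n$ and $\hat\theta_1^*,\dots,\hat\theta^*_B$ estimate an element $\theta$ of a normed space. Let $S_{n,B}$ count the $b$ with $\|\hat\theta_b^*-\theta\|<\|\hat\theta_n-\theta\|$, these norms being measurable. Suppose that, for fixed $B$ and some $s\in(0,\infty)$,*
$$\sqrt n\,(\hat\theta_n-\theta,\ \hat\theta_1^*-\hat\theta_n,\dots,\hat\theta_B^*-\hat\theta_n)\Rightarrow(G,\,G_1/s,\dots,G_B/s), \tag{13}$$
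*where $G,G_1,\dots,G_B$ are independent copies of a tight centred Gaussian element that is not a.s. zero. Then $S_{n,B}$ converges in distribution, and*
$$\lim_n\frac{ES_{n,B}}B\le\frac{\arctan2s}\pi .$$
*If $s\le1$, then also $\lim_nP(S_{n,B}\ge k)\le P(S_B^\circ\ge k)$ for $k=1,\dots,B$.*

**Proof.** After completing the space, the support of $G$ is a separable closed linear subspace. For $x$ in it, the function $r\mapsto P(\|x+G_1/s\|\le r)$ is positive on $(0,\infty)$. It is log-concave because Gaussian measures are log-concave, and hence it is continuous there. Since $G\ne0$ a.s., the ties $\|G+G_b/s\|=\|G\|$ have probability zero. By the continuous mapping theorem, $S_{n,B}$ converges in distribution to
$$S=\#\{b:\|G+G_b/s\|<\|G\|\}.$$

Choose continuous linear functionals $f_j$ with $\|x\|=\sup_j|f_j(x)|$ on the support. Let $S^{(J)}$ be the count obtained from the seminorm $\max_{j\le J}|f_j|$. The vector $(f_j(G))_{j\le J}$ is distributed as a linear image of a standard normal vector. So (11) applies to $S^{(J)}$, and so does Proposition 3(a) when $s\le1$. As there are no ties, $S^{(J)}\to S$ a.s., and the bounds pass to $S$. $\square$

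**Remark 3.** Condition (13) is the joint form of bootstrap consistency with a Gaussian limit (Bücher and Kojadinovic, 2019). Under the usual measurability conditions, it holds for Efron's bootstrap of the empirical measure on a Donsker class when $m/n\to s^2$ (Giné and Zinn, 1990; van der Vaart and Wellner, 1996, Section 3.6). In particular, let $F$ be any distribution function on $R^d$ other than that of a point mass, and let $m=n$. The empirical and bootstrap distribution functions then satisfy
$$\lim_nP\big(\|\hat F_n^*-F\|_\infty<\|\hat F_n-F\|_\infty\big)\le\pi^{-1}\arctan2 .$$
Two-point distributions attain the bound.

## 6. Discussion

For the normal model with $m=n$, no dependence structure and no bowl-shaped loss makes better samples more numerous than they are on the line. On average, at least $64\%$ of the bootstrap samples fail to improve on the original one.

Proposition 4 also shows how fast $m$ must grow to offset the dimension. By (4), (12) and Jensen's inequality, every norm satisfies
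$$EQ\ge\Phi\big(-\tfrac12\sqrt{nd/m}\big).$$
For the Hellinger distance, (4) tends to zero when $m/(nd)\to0$. Thus $m$ of order at least $nd$ is necessary and sufficient to keep $EQ$ bounded away from zero uniformly over norms.

Once $m>n$, the mean count and the chance of finding at least one better sample can rank the dimensions in opposite orders. By (4) and (5), an extra Euclidean coordinate lowers the first but, for large $B$, raises the second. We have not determined the smallest $B$ at which (1) fails for a given $m/n>1$. It is always finite and at least $2$, and it equals $2$ when $m/n$ is large.

## References

Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170–176.

Bücher, A., Kojadinovic, I., 2019. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. J. Theoret. Probab. 32, 1145–1165.

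Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1–26.

Fogarty, C.B., 2026. Gaussian comparison above the median. arXiv:2607.06874.

Giné, E., Zinn, J., 1990. Bootstrapping general empirical measures. Ann. Probab. 18, 851–869.

Kindler, G., O'Donnell, R., 2012. Gaussian noise sensitivity and Fourier tails. In: Proc. 27th IEEE Conference on Computational Complexity, pp. 137–147.

Kuelbs, J., Li, W.V., 1998. Some shift inequalities for Gaussian measures. In: High Dimensional Probability. Birkhäuser, Basel, pp. 233–243.

Latała, R., Oleszkiewicz, K., 1999. Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. 27, 1922–1938.

Pinelis, I., 2022. Exact lower and upper bounds for Gaussian measures. Teor. Veroyatn. Primen. 67, 607–617. arXiv:2205.09266.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Math. 1206. Springer, Berlin, pp. 167–241.

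Pitman, E.J.G., 1937. The "closest" estimates of statistical parameters. Proc. Cambridge Philos. Soc. 33, 212–222.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Sherlock, C., Roberts, G., 2009. Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. Bernoulli 15, 774–798.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Yatracos, Y., 2002. Assessing the quality of bootstrap samples and of the bootstrap estimates obtained with finite resampling. Statist. Probab. Lett. 59, 281–292.
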